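# QUASI-LIKELIHOOD ESTIMATING EQUATIONS FOR BINARY SPATIAL DATA WITH LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

This paper determines how slowly spatial correlation may decay before quasi-likelihood estimates in a marginal logistic model lose their normal limit. Earlier theory treats exponentially decaying correlations or mixing fields. For irregular sites in $\mathbb R^d$, we prove consistency and asymptotic normality when correlations are of order $(\text{distance})^{-\alpha}$ for any $\alpha>d/2$. Neither the correlations nor the higher cumulants need be summable, and the correlation parameters may be estimated. The exponent is sharp: for Cauchy correlations with $\alpha\le d/2$ and a typical binary covariate with nonzero effect, the limit theorem fails whatever the joint distribution of the responses. The results are applied to thresholded Gaussian fields with unknown nugget, range and memory exponent.

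**1. Introduction.** Maps recording the presence or absence of a species can show patches on many scales at once. The correlation between two sites may then fall off like a power of their distance, too slowly to be summable. Can the usual quasi-likelihood (QL) tests and confidence regions for covariate effects still be trusted?

To formalize the question, let $Y=(Y_1,\dots,Y_N)^T$ be binary responses at sites $s_1,\dots,s_N\in\mathbb R^d$. Their mean $\theta$ satisfies $\operatorname{logit}(\theta)=T\beta$ with $\beta\in\mathbb R^p$. Their covariance matrix $V(\beta,\psi)$ may involve a nuisance parameter $\psi\in\mathbb R^m$. With $P=\partial\theta/\partial\beta$, the quasi-score and the information [20] are

$$U(\beta,\psi)=P^TV^{-1}(Y-\theta),\qquad I(\beta,\psi)=P^TV^{-1}P.$$

A QL estimate $\hat\beta$ solves $U(\beta,\hat\psi)=0$. Writing a subscript $0$ for true values, the property on which inference rests is

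$$I_0^{1/2}(\hat\beta-\beta_0)\Rightarrow \mathcal N(0,\mathrm{Id}).\tag{1.1}$$

Lin and Clayton ([17], Theorem 2.4) gave (1.1) for a complete planar grid, binary covariates and a known exponential correlation, under a condition on cumulants. They asked about irregular sites, other covariates, other variograms, estimated correlations and counts. Lin [16] treated mixing fields in several dimensions. Related theory exists for point processes [11] and for grouped estimating equations under near-epoch dependence [18]. To our knowledge, all such results concern short-range dependence. Long-range dependence has been studied for time series regression with additive errors [8, 21] and for sums of linear random fields [15]. Those results do not cover binary responses, whose covariance changes with $\beta$.

We prove (1.1) for correlations of order $(\text{distance})^{-\alpha}$ with $\alpha>d/2$, under regularity conditions that we verify for standard models (Theorem 2.4 and Corollary 3.1). This includes the long-range regime $d/2<\alpha\le d$, in which different contrasts of $\hat\beta$ can converge at different rates. We also prove that no assumption on higher-order dependence can extend the result to $\alpha\le d/2$ (Theorem 2.5). In the plane, the critical decay is therefore the reciprocal of the distance.

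The positive result has three ingredients. The first is a central limit theorem for cumulants that are only $q$th power summable, $q<2$. The second shows that no site receives appreciable weight in the quasi-score, and it uses no bounds on the entries of $V^{-1}$. The third is an expansion of the quasi-score that uses only second moments. Section 2 develops these, and Section 3 applies them to two families of models.

**2. Asymptotic normality under long-range dependence.** The sites, covariates and law of $Y$ may change with $N$, while $d,p,m,\beta_0,\psi_0$ are fixed. Positive constants $c,C$ do not depend on $N$.

NOTATION. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell^r$ norm and $\|\cdot\|$ for the spectral norm. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. Let $t_i^T$ be the $i$th row of $T$, and put $\eta_i=t_i^T\beta$, $\sigma_i^2=\theta_i(1-\theta_i)$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$, so that $P=\Sigma T$. Finally,

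$$d_{ij}=|s_i-s_j|,\quad Z=Y-\mathbb EY,\quad V_0=\operatorname{cov}(Y),\quad \Lambda=\|V_0\|,\quad H=I_0^{-1/2},\quad S=HU(\beta_0,\psi_0).$$

We assume throughout that

$$\text{every unit ball contains at most } C \text{ sites},\qquad |t_i|\le C,\qquad T^TT\ge cN\,\mathrm{Id}.\tag{2.1}$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|s|\le1$ and 0 for $|s|\ge2$. A *taper* is a diagonal matrix $X_{i,r}$ with $j$th entry $\chi((s_j-s_i)/r)$, where $r\ge1$.

ASSUMPTION 2.1. (a) $V_0\ge c\,\mathrm{Id}$, and $|(V_0)_{ij}|\le C(1+d_{ij})^{-\alpha}$ for some $\alpha>d/2$.

(b) $XV_0X\le CV_0$ for every taper $X$.

By (2.1), the absolute row sums of $V_0$ are at most $C\sum_{k\le N}k^{-\alpha/d}$. Also $I_0\ge P_0^TP_0/\Lambda$. Hence

$$\Lambda=o(\sqrt N),\qquad \|H\|\le C\sqrt{\Lambda/N}=o(N^{-1/4}).\tag{2.2}$$

Lemma 2.1 below shows that part (b) is automatic for $\alpha>d$ and holds for spectral densities with a power singularity.

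Let $c_k(i_1,\dots,i_k)$ be the joint cumulant of $Z_{i_1},\dots,Z_{i_k}$.

ASSUMPTION 2.2. There is a $q\in[1,2)$ such that, for every sufficiently large $k$,

$$\sup_N\max_{i_1}\sum_{i_2,\dots,i_k}|c_k(i_1,\dots,i_k)|^q<\infty.\tag{2.3}$$

The bound may grow arbitrarily with $k$. When imposed for all $k$, (2.3) is called $\ell_q$-clustering in [19], and the case $q=1$ is Brillinger mixing. Long-range dependence is admitted by taking $q>1$. The next theorem is proved in the Appendix.

THEOREM 2.1. *Under Assumption 2.2, let $w=w_N\in\mathbb R^N$ satisfy $|w|\le C$, $|w|_\infty\to0$ and $w^TV_0w=1$. Then $w^TZ\Rightarrow\mathcal N(0,1)$.*

To apply this to the quasi-score we must control the weights $P_0^TV_0^{-1}$. We begin with criteria for Assumption 2.1(b). Let $f^*(\lambda)$ be the supremum of the averages of $f$ over balls centered at $\lambda$.

LEMMA 2.1. *Let $V_0\ge c\,\mathrm{Id}$. Assumption 2.1(b) holds in each of the following cases.*

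(i) *$\Lambda\le C$.*

(ii) *$V_0=DKD+E$, where $D$ is diagonal, $\|D\|+\|E\|\le C$ and $K_{jk}=\int e^{\mathrm i\lambda\cdot(s_j-s_k)}f(\lambda)\,d\lambda$. Here $f\ge0$ is a fixed integrable function with $f^*\le C(1+f)$ almost everywhere and $f(\lambda)=O(|\lambda|^{-d-\epsilon})$ at infinity for some $\epsilon\in(0,1]$.*

PROOF. In case (i), $XV_0X\le\Lambda\,\mathrm{Id}\le CV_0$.

In case (ii), put $\hat w(\lambda)=\sum_jw_je^{\mathrm i\lambda\cdot s_j}$. Applying $X=X_{i,r}$ to $w$ convolves $\hat w$ with a function of modulus at most $h_r(\lambda)=Cr^d(1+r|\lambda|)^{-d-1}$. The Cauchy–Schwarz inequality gives

$$w^TXKXw\le C\int|\hat w|^2\,(f*h_r)\,d\lambda .$$

Since $h_r$ is radially decreasing with bounded integral, $f*h_r\le Cf^*\le C(1+f)$ ([22], Chapter III). For large $|\lambda|$, splitting the convolution at radius $|\lambda|/2$ and using $r\ge1$ gives $(f*h_r)(\lambda)\le C|\lambda|^{-d-\epsilon}$. Thus $f*h_r\le Cf+C(1+|\lambda|)^{-d-\epsilon}$. By (2.1), uniformly in $\mu$,

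$$\int|\hat w(\lambda)|^2e^{-|\lambda-\mu|^2}d\lambda\le C\sum_{j,k}|w_jw_k|e^{-d_{jk}^2/4}\le C|w|^2 .$$

So the integral of $|\hat w|^2$ over any unit cube is at most $C|w|^2$, and $XKX\le C(K+\mathrm{Id})$. As $X$ commutes with $D$, we obtain $XV_0X\le C(DKD+\mathrm{Id})\le CV_0$. □

Our main example is the Cauchy correlation

$$R_{ij}=(1+\nu d_{ij}^2)^{-\alpha/2}=\int_0^\infty e^{-td_{ij}^2}\kappa(t)\,dt,\tag{2.4}$$

where $\kappa$ is the gamma density with shape $\alpha/2$ and scale $\nu$. Its spectral density is

$$f(\lambda)=\int_0^\infty\frac{e^{-|\lambda|^2/(4t)}}{(4\pi t)^{d/2}}\kappa(t)\,dt=C|\lambda|^{\alpha-d}\int_0^\infty y^{(\alpha-d)/2-1}e^{-1/(4y)-|\lambda|^2y/\nu}\,dy .$$

This function is positive, radially decreasing and exponentially small at infinity. Near zero it has exact order $|\lambda|^{\alpha-d}$ if $\alpha<d$, and $\log(1/|\lambda|)$ if $\alpha=d$. By monotonicity, $f^*(\lambda)$ is at most the average of $f$ over the ball of radius $|\lambda|/2$ about zero. Hence $f$ meets the requirements of Lemma 2.1(ii).

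THEOREM 2.2. *Under Assumption 2.1, if $w^TV_0w\le1$ and $|V_0w|_\infty\to0$, then $|w|_\infty\to0$.*

PROOF. We show that tapered copies of $w$ at widely separated scales are nearly uncorrelated, and then average them. Note that $|w|\le C$. Fix an integer $L$ and choose radii $1\le r_1<\dots<r_L$, independent of $N$, such that

$$r_{k+1}\ge4r_k,\qquad r_k^{d/2}\,r_{k+1}^{d/2-\alpha}\le1/L .$$

This is possible because $\alpha>d/2$. Fix a site $i$ and let $w^{(k)}=X_{i,r_k}w$. Then $w^{(k)T}V_0w^{(k)}\le C$ by Assumption 2.1(b), and $|w^{(k)}|_1\le Cr_k^{d/2}$ by (2.1).

Let $k<l$. The supports of $w^{(k)}$ and $w-w^{(l)}$ are at distance at least $r_l/2$. For $j$ in the first support, Cauchy–Schwarz and Assumption 2.1(a) give $|(V_0(w-w^{(l)}))_j|\le Cr_l^{d/2-\alpha}$. Writing $w^{(l)}=w-(w-w^{(l)})$, we get

$$|w^{(k)T}V_0w^{(l)}|\le Cr_k^{d/2}\big(|V_0w|_\infty+r_l^{d/2-\alpha}\big)\le Cr_L^{d/2}|V_0w|_\infty+C/L .$$

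The average $\bar w=L^{-1}\sum_kw^{(k)}$ has $i$th entry $w_i$. Therefore

$$cw_i^2\le\bar w^TV_0\bar w\le C/L+Cr_L^{d/2}|V_0w|_\infty ,$$

with constants independent of $i$ and $L$. Let $N\to\infty$ and then $L\to\infty$. □

THEOREM 2.3. *Under Assumptions 2.1 and 2.2, $S\Rightarrow\mathcal N(0,\mathrm{Id})$.*

PROOF. For a unit vector $\mathbf a\in\mathbb R^p$, we have $\mathbf a^TS=w^TZ$ with $w=V_0^{-1}P_0H\mathbf a$. Here $w^TV_0w=1$, so $|w|\le C$, and $|V_0w|_\infty\le C\|H\|\to0$. Apply Theorems 2.2 and 2.1 and the Cramér–Wold device. □

Passing from the score to the estimate requires smoothness of the covariance model.

ASSUMPTION 2.3. (a) $V(\beta_0,\psi_0)=V_0$ and

$$V(\beta,\psi)=D(\beta)K(\psi)D(\beta)+E(\beta,\psi).$$

Here $D=\operatorname{diag}(g(\eta_i))$ for a fixed smooth $g>0$, the matrices $K$ and $E$ are symmetric and smooth, $K_0=K(\psi_0)\ge0$, and $E_{ij}=e_{ij}(\eta_i,\eta_j,\psi)$. On a fixed neighborhood of $(\beta_0,\psi_0)$, the partial derivatives of $e_{ij}$ of orders $0,\dots,p+m$ are bounded in modulus by numbers $\bar e_{ij}=\bar e_{ji}$ with $\max_i\sum_j\bar e_{ij}\le C$.

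(b) There are $b_N\ge1$ and $\rho_N\ge0$ with $b_N\rho_N\to0$ such that $\hat\psi-\psi_0=O_P(\rho_N)$. For $|\psi-\psi_0|\le1/b_N$, every partial derivative of order $j=0,\dots,m$ satisfies

$$\pm\,\partial^jK(\psi)\le Cb_N^j(\mathrm{Id}+K_0).$$

In the setting of [17], $V=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ with a known correlation matrix $\Gamma$. The assumption then holds automatically, with $K=\Gamma$, $E=0$ and $\rho_N=0$.

We expand the score in the norm given by the information, as is done for independent and clustered data in [9, 23].

LEMMA 2.2. *Let Assumptions 2.1(a) and 2.3 hold, and let $r,r'\ge0$ depend on $N$ so that $\omega=r\sqrt\Lambda+b_Nr'\to0$. For large $N$, the matrix $V$ is invertible on the box $|\beta-\beta_0|_\infty\le r$, $|\psi-\psi_0|_\infty\le r'$. On this box,*

$$HU(\beta,\psi)=S+\mathcal R(\beta,\psi)-\{\mathrm{Id}+M(\beta,\psi)\}H^{-1}(\beta-\beta_0),\tag{2.5}$$

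*where $M$ is nonrandom and*

$$\mathbb E\sup|\mathcal R|+\sup\|M\|+\sup\|HI(\beta,\psi)H-\mathrm{Id}\|=O(\omega).$$

PROOF. Rescale the box to $z\in[-1,1]^{p+m}$. For a set $J$ of coordinates, let $\partial_J$ differentiate once in each of them. Define

$$A(z)=V_0^{-1/2}VV_0^{-1/2},\qquad B(z)=V_0^{-1/2}PH .$$

Then $A(0)=\mathrm{Id}$ and $B(0)^TB(0)=\mathrm{Id}$. We claim that, uniformly in $z$,

$$\|\partial_JA\|+\|\partial_JB\|=O(\omega)\qquad(J\ne\emptyset).\tag{2.6}$$

First, $\partial_JP=\Delta P_0$ for a diagonal $\Delta$ with $\|\Delta\|\le Cr$. So $\partial_JB=V_0^{-1/2}\Delta V_0^{1/2}B(0)$ has norm at most $Cr\sqrt\Lambda$.

Next put $W=(\mathrm{Id}+K_0)^{1/2}$ and $F(z)=WDV_0^{-1/2}$, so that

$$A=F^T(W^{-1}KW^{-1})F+V_0^{-1/2}EV_0^{-1/2}.$$

Since $D_0W^2D_0=D_0^2+V_0-E_0\le CV_0$, we have $\|F(0)\|\le C$ and $\|W\|\le C\sqrt\Lambda$. Hence $\|\partial_JF\|\le Cr\sqrt\Lambda$, and $F$ is bounded on the cube. By Assumption 2.3(b), $W^{-1}KW^{-1}$ is bounded and its derivatives $\partial_J$ are $O(b_Nr')$. By Assumption 2.3(a), $\|\partial_JE\|=O(r+r')=O(\omega)$. The product rule proves (2.6).

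It follows that $A=\mathrm{Id}+O(\omega)$ is invertible and $B=B(0)+O(\omega)$. Set $G=B^TA^{-1}$. Then $\|\partial_J(G-G(0))\|=O(\omega)$ for every $J$, including the empty set. With $\varepsilon=V_0^{-1/2}Z$ and $\bar B(z)=\int_0^1B(tz)\,dt$, we have

$$HU=G\varepsilon-G\bar BH^{-1}(\beta-\beta_0),\qquad HIH=GB,\qquad S=G(0)\varepsilon .$$

Both $G\bar B$ and $GB$ equal $\mathrm{Id}+O(\omega)$. It remains to bound $\mathcal R=(G-G(0))\varepsilon$. Applying $\sup_{[-1,1]}|f|\le\int_{-1}^1(|f|+|f'|)$ in each coordinate gives

$$\sup|\mathcal R|\le\sum_J\int|\partial_J\mathcal R|\,dz .$$

Since $\operatorname{cov}(\varepsilon)=\mathrm{Id}$ and $G$ has $p$ rows, $\mathbb E|\partial_J\mathcal R|\le\sqrt p\,\|\partial_J(G-G(0))\|=O(\omega)$. □

The estimating equation may have several roots. Let $\tilde\beta$ be the ordinary logistic regression estimate, and define $\hat\beta$ as a root of $U(\cdot,\hat\psi)$ nearest to $\tilde\beta$.

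LEMMA 2.3. *Under Assumptions 2.1(a) and 2.3, $\tilde\beta$ and $\hat\beta$ exist with probability tending to one, both equal $\beta_0+O_P(\sqrt{\Lambda/N})$, and*

$$I_0^{1/2}(\hat\beta-\beta_0)=S+O_P\big(\Lambda/\sqrt N+b_N\rho_N\big).\tag{2.7}$$

*The same expansion holds for any root within $N^{-1/4}$ of $\beta_0$.*

PROOF. The ordinary logistic log-likelihood is concave, with Hessian at most $-cN\,\mathrm{Id}$ on the unit ball about $\beta_0$. Its gradient at $\beta_0$ is $T^TZ$, and $\mathbb E|T^TZ|^2\le CN\Lambda$. This proves the assertions about $\tilde\beta$.

Fix a large $L$ and apply Lemma 2.2 with $r=N^{-1/4}$ and $r'=L\rho_N$, as (2.2) permits. Consider the event

$$|\hat\psi-\psi_0|\le L\rho_N,\qquad |S|\le L-2,\qquad \sup|\mathcal R|\le1 .$$

Since $\mathbb E|S|^2=p$, the lower limit of its probability tends to one as $L\to\infty$. By (2.2), the points $\beta_0+Hx$ with $|x|\le L$ lie in the box for large $N$. On the event, the continuous map

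$$x\mapsto x+HU(\beta_0+Hx,\hat\psi)=S+\mathcal R-Mx$$

then sends the ball $|x|\le L$ into itself. Brouwer's theorem, used as in [2], gives a root within $L\|H\|$ of $\beta_0$. Consequently, with probability tending to one, a root nearest to $\tilde\beta$ exists and lies within $N^{-1/4}$ of $\beta_0$.

For any root $\beta$ in the box, $x=H^{-1}(\beta-\beta_0)$ solves $(\mathrm{Id}+M)x=S+\mathcal R$. Thus $x=O_P(1)$ and $\beta-\beta_0=O_P(\sqrt{\Lambda/N})$. A second application of Lemma 2.2, with $r=L\sqrt{\Lambda/N}$ and $r'=L\rho_N$, yields (2.7). □

THEOREM 2.4. *Under Assumptions 2.1–2.3, $\hat\beta$ is consistent and*

$$I_0^{1/2}(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,\mathrm{Id}).$$

*Moreover, with $\hat I=I(\hat\beta,\hat\psi)$ and any nonrandom $\mathbf a_N\ne0$,*

$$\frac{\mathbf a_N^T(\hat\beta-\beta_0)}{(\mathbf a_N^T\hat I^{-1}\mathbf a_N)^{1/2}}\Rightarrow\mathcal N(0,1),\qquad(\hat\beta-\beta_0)^T\hat I(\hat\beta-\beta_0)\Rightarrow\chi^2_p .$$

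PROOF. Consistency and the first limit follow from Lemma 2.3, (2.2) and Theorem 2.3. Lemma 2.2 gives $H\hat IH\to\mathrm{Id}$ in probability, which implies the other two limits. □

For summable correlations, any central limit theorem for bounded weights can replace Assumption 2.2.

COROLLARY 2.1. *Let Assumption 2.1(a) hold with $\alpha>d$, and let Assumption 2.3 hold. Suppose that $\mathbb Ee^{\mathrm iw^TZ}-e^{-w^TV_0w/2}\to0$ whenever $|w|_\infty=O(N^{-1/2})$. Then the conclusions of Theorem 2.4 hold, and the remainder in (2.7) is $O_P(N^{-1/2}+b_N\rho_N)$.*

PROOF. Now $V_0$ has bounded absolute row sums and spectrum in a fixed interval $[c,C]$. For a unit vector $\mathbf a$, the vector $y=P_0H\mathbf a$ satisfies $|y|_\infty=O(N^{-1/2})$. Choose a polynomial $\pi$ within $\epsilon$ of $1/x$ on $[c,C]$. Then $w=\pi(V_0)y$ has $|w|_\infty=O(N^{-1/2})$, and $\operatorname{var}(\mathbf a^TS-w^TZ)\le C\epsilon^2$. Letting $N\to\infty$ and then $\epsilon\to0$ shows that $S\Rightarrow\mathcal N(0,\mathrm{Id})$. The rest is as before. □

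The supposition of Corollary 2.1 is the conclusion of Theorem 2.1 in [17], and it is what limit theorems under mixing or near-epoch dependence [4, 14] are designed to supply. The exponential correlations of [17], in the $L_1$ or $L_2$ metric, have positive continuous spectral densities and so satisfy Assumption 2.1(a) on a grid. The corollary therefore recovers the limit law of [17] together with its $N^{-1/2}$ linearization error.

We now show that $d/2$ cannot be lowered.

THEOREM 2.5. *Let the sites be $\{1,\dots,n\}^d$, and let $V=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ with known $\Gamma=(1-a)\mathrm{Id}+aR$. Here $0<a<1$, and $R$ is given by (2.4) with $0<\alpha\le d/2$. For each $\epsilon>0$ there are sets $\mathcal X_n\subset\{0,1\}^N$, each with at least $(1-\epsilon)2^N$ elements, that have the following property.*

*Take any $x\in\mathcal X_n$, put $t_i=(1,x_i)^T$, and let $\beta_0$ have nonzero slope. Then (2.1) holds for large $n$. However, for every sequence of binary vectors $Y$ with these means and covariances, (1.1) fails for every $\hat\beta$ that solves the QL equation with probability tending to one.*

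PROOF. Write $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones. Put $e=2x-\mathbf 1$ and

$$\delta^{-2}=\mathbf 1^T\Gamma^{-1}\mathbf 1,\quad u=\delta^2\Gamma^{-1}\mathbf 1,\qquad\tau^{-2}=e^T\Gamma^{-1}e,\quad v=\tau^2\Gamma^{-1}e .$$

Then $u^T\mathbf 1=v^Te=1$, $u^T\Gamma u=\delta^2$ and $v^T\Gamma v=\tau^2$. In particular $|u|\le C\delta$ and $|v|\le C\tau$.

*Step 1: the size of $\delta$.* Row sums give $\|\Gamma\|\le Cn^{d-\alpha}$, so $\delta^2\le\|\Gamma\|/N\le Cn^{-\alpha}$. For the reverse bound, let $y(s)=\chi(s/(n\sqrt d))$ for $s\in\mathbb Z^d$. This equals 1 at every site. By Poisson summation, its Fourier series satisfies $|\hat y(\lambda)|\le Cn^d(1+n|\lambda|)^{-d}$ on $[-\pi,\pi]^d$. On that cube the spectral density of $R$ is at least $c|\lambda|^{\alpha-d}$. Parseval's identity and Cauchy–Schwarz, with integrals over the cube, give

$$1=(u^Ty)^2\le C\int|\hat u|^2|\lambda|^{\alpha-d}d\lambda\int|\hat y|^2|\lambda|^{d-\alpha}d\lambda\le C\delta^2n^\alpha .$$

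Thus $\delta^2\asymp n^{-\alpha}$ and $\|\Gamma\|\le CN\delta^2$.

*Step 2: the covariates.* If $x$ is uniform on $\{0,1\}^N$, the nonnegative quantities

$$e^T\Gamma e,\qquad(u^Te)^2,\qquad(u\circ e)^T\Gamma(u\circ e)$$

have means $N$, $|u|^2$ and $|u|^2$. Let $\mathcal X_n$ consist of those $x$ for which each is at most $3/\epsilon$ times its mean. Markov's inequality gives the stated cardinality.

Fix $x\in\mathcal X_n$. Then $(\mathbf 1^Te)^2\le\delta^{-2}e^T\Gamma e=o(N^2)$, which implies (2.1). Also $\tau^2\le e^T\Gamma e/N^2\le C/N$. Because $\alpha\le d/2$, we obtain

$$\tau=O(\delta^2),\qquad u^Te=O(\delta),\qquad v^T\mathbf 1=\tau^2\delta^{-2}u^Te=O(\delta^3).\tag{2.8}$$

In this proof let $\varepsilon=\Sigma_0^{-1/2}Z$, which has covariance $\Gamma$. The variables $u^T\varepsilon$ and $v^T\varepsilon$ have variances $\delta^2$ and $\tau^2$. The variance of $(u\circ e)^T\varepsilon$ is $O(\delta^2)$ by the choice of $\mathcal X_n$. That of $(v\circ e)^T\varepsilon$ is at most $\|\Gamma\|\,|v|^2=O(\delta^2)$.

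*Step 3: a second-order expansion.* Suppose that (1.1) holds. Below, $\eta_i,\theta_i,\sigma_i$ are true values, hats denote fitted values, and $\Delta_i=\hat\eta_i-\eta_i$. Since $\sigma_i\Delta_i$ depends on $i$ only through $e_i$, we can write $\sigma_i\Delta_i=\xi+\zeta e_i$. Identically in $\hat\beta$,

$$|I_0^{1/2}(\hat\beta-\beta_0)|^2=(\xi/\delta)^2+(\zeta/\tau)^2+2\,\frac{\tau u^Te}{\delta}\,(\xi/\delta)(\zeta/\tau).$$

The coefficient $\tau u^Te/\delta$ tends to zero. So the nonrandom linear map from $I_0^{1/2}(\hat\beta-\beta_0)$ to $(\xi/\delta,\zeta/\tau)$ is asymptotically orthogonal, and

$$(\xi/\delta,\ \zeta/\tau)\Rightarrow\mathcal N(0,\mathrm{Id}).\tag{2.9}$$

In particular, $\xi=O_P(\delta)$ and $\zeta=O_P(\delta^2)$.

For the logistic link, $1/\sigma_i=2\cosh(\eta_i/2)$ and $\hat\theta_i-\theta_i=2\sigma_i\hat\sigma_i\sinh(\Delta_i/2)$. The fitted Pearson residuals $\hat\varepsilon_i=(Y_i-\hat\theta_i)/\hat\sigma_i$ therefore satisfy

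$$\hat\varepsilon_i=\frac{\sigma_i}{\hat\sigma_i}\varepsilon_i-2\sigma_i\sinh(\Delta_i/2),\qquad\frac{\sigma_i}{\hat\sigma_i}=1+\xi\sinh(\eta_i/2)+O_P(\delta^2).$$

Let $\eta_\pm$ be the value of $\eta_i$ when $e_i=\pm1$, and set $b=\frac12\{\sinh(\eta_+/2)-\sinh(\eta_-/2)\}$. The slope is nonzero, so $b\ne0$. We can now write

$$\hat\varepsilon=A\varepsilon+B\,(e\circ\varepsilon)-\xi'\mathbf 1-\zeta'e$$

with scalars

$$A=1+O_P(\delta),\quad B=b\xi+O_P(\delta^2),\quad\xi'=\xi+O_P(\delta^3),\quad\zeta'=\zeta+O_P(\delta^3).$$

The QL equation is $T^T\hat\Sigma^{1/2}\Gamma^{-1}\hat\varepsilon=0$, and the columns of $\hat\Sigma^{1/2}T$ have the same span as $\mathbf 1$ and $e$. Hence $u^T\hat\varepsilon=v^T\hat\varepsilon=0$. By Step 2, the first equation gives $\xi=u^T\varepsilon+O_P(\delta^2)$. The second then gives

$$\frac\zeta{\delta^2}=G_n+O_P(\delta),\qquad G_n=\frac{v^T\varepsilon}{\delta^2}+b\,\frac{u^T\varepsilon}{\delta}\cdot\frac{(v\circ e)^T\varepsilon}{\delta}.\tag{2.10}$$

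*Step 4: the contradiction.* By (2.9), $u^T\varepsilon/\delta$ converges in law to $\mathcal N(0,1)$. Its second moment is exactly 1, so its square is uniformly integrable. The other two ratios in $G_n$ are bounded in $L^2$. By Cauchy–Schwarz, $G_n$ is uniformly integrable. Its mean is

$$\mathbb EG_n=b\,\delta^{-2}u^T\Gamma(v\circ e)=b\,\mathbf 1^T(v\circ e)=b .$$

Every limit law of $G_n$ thus has mean $b\ne0$. But by (2.8), $\tau/\delta^2$ converges along a subsequence. Along it, (2.9) and (2.10) show that $G_n$ has a centered, possibly degenerate, normal limit. This is a contradiction. □

Binary fields as in Theorem 2.5 exist for every $\alpha$ when $a$ is small. Draw $\Omega$ from the spectral density of $R$ and an independent uniform phase $\varphi$. Given these, let the $Y_i$ be independent with means $\theta_i+\sqrt{2a}\,\sigma_i\cos(\Omega\cdot s_i+\varphi)$. The Appendix shows that the restriction $q<2$ in Assumption 2.2 is also sharp.

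**3. Application to latent Gaussian models.** We verify all the assumptions for two models, including the estimation of $\psi$. The cumulant condition comes from the following lemma, proved in the Appendix.

LEMMA 3.1. *Let $G$ be a centered Gaussian vector with covariance $Q$, where $\max_i\sum_j|Q_{ij}|^q\le C$ and $q\ge1$. Given $G$, let the $Y_i$ be independent Bernoulli variables with means $F_i(G_i)$. Suppose that the derivatives of each order of the $F_i$ are bounded uniformly in $i$ and $N$. Then (2.3) holds for every $k\ge2$.*

If $|Q_{ij}|\le C(1+d_{ij})^{-\alpha}$, any $q>\max(1,d/\alpha)$ qualifies. For $\alpha>d/2$ we can thus take $q<2$.

In both models $R$ is given by (2.4), and $\psi=(a,\nu,\alpha)\in(0,1)\times(0,\infty)^2$ determines the nugget, range and memory exponent. In the first, the correlation does not depend on the mean, as in [17]:

$$V(\beta,\psi)=\Sigma^{1/2}\{(1-a)\mathrm{Id}+aR\}\Sigma^{1/2}.\tag{3.1}$$

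For $\alpha>d/3$ and small $a$, this covariance is realized by a field of the form in Lemma 3.1. Take $Q_{ij}=\operatorname{arcsinh}R_{ij}$ for $i\ne j$, and $Q_{ii}=L$. Off the diagonal, $|Q_{ij}-R_{ij}|\le R_{ij}^3/6$, and these errors have bounded row sums. So $Q\ge0$ for a large constant $L$. Since $\mathbb E\sin G_i\sin G_j=e^{-L}\sinh Q_{ij}$, the choice $F_i(y)=\theta_i+(ae^L)^{1/2}\sigma_i\sin y$ gives (3.1).

The second model is a thresholded Gaussian field, of the kind used in [12], with logistic margins:

$$Y_i=1\{G_i+\sqrt{1-a}\,\xi_i\le\Phi^{-1}(\theta_i)\}.\tag{3.2}$$

Here $G\sim\mathcal N(0,aR)$, and the $\xi_i$ are standard normal, independent of each other and of $G$. In this model the correlations of $Y$ depend on $\beta$.

In both models, $V_{ij}=\Psi(\eta_i,\eta_j,aR_{ij})$ for $i\ne j$, where respectively

$$\Psi(\eta_i,\eta_j,r)=r\sigma_i\sigma_j\qquad\text{and}\qquad\Psi(\eta_i,\eta_j,r)=\int_0^r\phi_2\big(\Phi^{-1}(\theta_i),\Phi^{-1}(\theta_j);t\big)\,dt .$$

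The function $\phi_2(\cdot,\cdot;t)$ is the standard bivariate normal density with correlation $t$.

Suppose that there are three fixed distances $0<\ell_1<\ell_2<\ell_3$, each attained by at least $cN$ pairs of sites. This holds, for instance, on a cubic grid from which any set of at most one third of the sites is missing. Let $\mathcal P_h$ be the set of pairs at distance $\ell_h$. Using the ordinary logistic fit, define $\hat r_h$ by

$$\sum_{(i,j)\in\mathcal P_h}\big\{(Y_i-\tilde\theta_i)(Y_j-\tilde\theta_j)-\Psi(\tilde\eta_i,\tilde\eta_j,\hat r_h)\big\}=0.\tag{3.3}$$

Let $\hat\psi$ solve $a(1+\nu\ell_h^2)^{-\alpha/2}=\hat r_h$ for $h=1,2,3$.

COROLLARY 3.1. *Let the design satisfy (2.1) and the condition on distances above, and let $\alpha_0>d/2$. Suppose that either $Y$ follows (3.2), or $Y$ has covariance (3.1) and satisfies (2.3) for some $q<2$ and all $k\ge4$. Then $\hat\psi$ exists with probability tending to one, and all conclusions of Theorem 2.4 hold.*

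PROOF. *The covariance and the cumulants.* Take $K=aR$. For (3.1), take $D=\Sigma^{1/2}$ and $E=(1-a)\Sigma$.

For (3.2), take $g(\eta_i)=\Phi'(\Phi^{-1}(\theta_i))$. Taylor's formula gives

$$\Psi(\eta_i,\eta_j,r)=rg(\eta_i)g(\eta_j)+r^2\Psi_2(\eta_i,\eta_j,r),$$

with $\Psi_2$ smooth for $|r|<1$. On a small enough neighborhood of $(\beta_0,\psi_0)$, the off-diagonal $e_{ij}$ and their derivatives are therefore $O((1+d_{ij})^{-2\alpha_0+\epsilon})$, where $2\alpha_0-\epsilon>d$. The diagonal entries $e_{ii}=\sigma_i^2-ag(\eta_i)^2$ are smooth. Also $V_0\ge\mathbb E\operatorname{cov}(Y\mid G)\ge c\,\mathrm{Id}$. Lemma 3.1 applies with $F_i(y)=\Phi((\Phi^{-1}(\theta_i)-y)/\sqrt{1-a})$.

Together with Lemma 2.1, this proves Assumptions 2.1, 2.2 and 2.3(a) for both models.

*Derivatives of $K$.* By (2.4), $K(\psi)=\int_0^\infty O_t\,k_\psi(t)\,dt$, where $O_t=(e^{-td_{ij}^2})\ge0$ and $k_\psi=a\kappa$. Let $|\psi-\psi_0|\le1/\log N$ and $t_N=N^{-4/\alpha_0}$. We split the integral into three ranges.

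- For $t<t_N$, we have $\|O_t\|\le N$ and $|\partial^jk_\psi(t)|\le Ct^{\alpha_0/4-1}$. This range contributes a matrix of bounded norm.
- For $t_N\le t\le1$, the formula for the gamma density gives $|\partial^jk_\psi(t)|\le C(\log N)^jk_{\psi_0}(t)$.
- For $t>1$, we have $\|O_t\|\le C$ by (2.1), and $|\partial^jk_\psi|$ has bounded integral.

Hence the derivative bound in Assumption 2.3(b) holds with $b_N=\log N$.

*The estimate $\hat\psi$.* We have

$$\operatorname{cov}(Z_iZ_j,Z_kZ_l)=c_4(i,j,k,l)+(V_0)_{ik}(V_0)_{jl}+(V_0)_{il}(V_0)_{jk}.$$

Each site belongs to boundedly many pairs of $\mathcal P_h$. By Cauchy–Schwarz, the sum of these covariances over $(k,l)\in\mathcal P_h$ is $O(\sqrt N)$. So the average of $Z_iZ_j$ over $\mathcal P_h$ is within $O_P(N^{-1/4})$ of its mean. By Lemma 2.3 applied with known $\psi$, replacing $\beta_0$ by $\tilde\beta$ changes each term of (3.3) by $o_P(N^{-1/4})$, uniformly. Since $\partial\Psi/\partial r$ is locally bounded below, $\hat r_h$ exists with probability tending to one and has error $O_P(N^{-1/4})$.

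It remains to invert the map from $\psi$ to the values of $\log a-\frac\alpha2\log(1+\nu x)$ at $x=\ell_1^2,\ell_2^2,\ell_3^2$. The difference of two such functions has an $x$-derivative whose numerator is linear in $x$. By Rolle's theorem, three zeros force the difference to vanish identically, so the map is injective. The same argument applies to linear combinations of $1$, $\log(1+\nu x)$ and $x/(1+\nu x)$, so its Jacobian is nonsingular. The inverse function theorem gives $\hat\psi-\psi_0=O_P(N^{-1/4})$. Assumption 2.3(b) holds with $\rho_N=N^{-1/4}$. □

For example, let $x_i$ and $Y_i$ indicate the presence of two species in the plane, and condition on the $x_i$. Under the hypotheses of Corollary 3.1, the Wald test of zero slope used in [17] has the correct asymptotic level for every $\alpha_0>1$, with all three correlation parameters estimated from the same data.

**4. Discussion.** The normal limit of the QL estimate persists well beyond summable correlation and ends at $\alpha=d/2$. Equation (2.10) shows the mechanism. One contrast is estimated with error of order $n^{-\alpha/2}$, and another has nominal standard error at most of order $n^{-d/2}$. Because the variance of a binary response depends on its mean, a term of order $n^{-\alpha}$ enters the second contrast. This term is negligible only if $\alpha>d/2$. The same exponent appears for quadratic functionals of Gaussian fields [5], but Theorem 2.5 assumes no Gaussian structure.

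The proofs of Theorems 2.1–2.4 do not use that the responses are binary. They apply to counts, or to any responses with finite moments and means $\mu(\eta_i)$, where $\mu$ is smooth and $\mu'>0$. One takes $P=\operatorname{diag}(\mu'(\eta_i))T$ and lets $\tilde\beta$ solve $T^T(Y-\mu)=0$.

Some limitations remain. The covariance model is assumed to be correct. Equation (2.7) bounds the linearization error, but we claim no rate for the normal approximation of $S$. Assumption 2.1(b) is used only in Theorem 2.2, and we do not claim that it is the weakest possible condition. Finally, Theorem 2.5 concerns the joint limit (1.1) at a nonzero slope. It leaves open the behavior of individual coefficients, and of the test of zero slope, when $\alpha\le d/2$.

## APPENDIX

We use the following theorem of Janson [13]. If random variables with finite moments have mean 0 and variance 1, and their $k$th cumulants tend to zero for every sufficiently large $k$, then they converge in law to $\mathcal N(0,1)$. Hölder-type estimates of cumulant sums have earlier uses, for example in [3].

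PROOF OF THEOREM 2.1. Since $\ell^q$ norms decrease in $q$, we may assume $1<q<2$. Let $1/q+1/q'=1$, and take $k>2/(2-q)$ large enough for (2.3) to hold. Define $r$ by

$$\frac1r=\frac1{q'}+\frac1{kq}.$$

The choice of $k$ makes $r>2$. We factor

$$|c_k|\prod_{j=1}^k|w_{i_j}|=\Big(|c_k|^q\prod_j|w_{i_j}|^{r/k}\Big)^{1/q}\Big(\prod_j|w_{i_j}|^r\Big)^{1/q'} .$$

Now $\prod_j|w_{i_j}|^{r/k}\le k^{-1}\sum_j|w_{i_j}|^r$. By (2.3) and the symmetry of $c_k$, the expression in the first parentheses sums over $i_1,\dots,i_k$ to at most $C_k|w|_r^r$. The expression in the second sums to $|w|_r^{rk}$. By Hölder's inequality, the $k$th cumulant of $w^TZ$ is at most $C_k^{1/q}|w|_r^k$ in modulus. Finally, $|w|_r^r\le|w|_\infty^{r-2}|w|^2\to0$, and Janson's theorem applies. □

The next bound is a standard consequence of the forest formula of Brydges and Kennedy [7] and Abdesselam and Rivasseau [1]. Tree bounds of this form also underlie the weighted dependency graphs of Féray [10].

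LEMMA A.1. *Let $(G_1,\dots,G_l)$ be centered Gaussian with possibly singular covariance $Q$. Let $f_1,\dots,f_l$ be smooth, with derivatives of orders $0,\dots,l$ bounded by $L$. Then*

$$|\operatorname{cum}(f_1(G_1),\dots,f_l(G_l))|\le L^l\sum_{\mathcal T}\prod_{\{u,v\}\in\mathcal T}|Q_{uv}|,$$

*where $\mathcal T$ ranges over the trees on $\{1,\dots,l\}$.*

PROOF. The forest formula states that, for a smooth function $h$ of $x=(x_{uv})_{u<v}$,

$$h(1,\dots,1)=\sum_{\mathcal F}\int_{[0,1]^{\mathcal F}}\Big(\prod_{\{u,v\}\in\mathcal F}\frac\partial{\partial x_{uv}}\,h\Big)(x^{\mathcal F}(t))\,dt .$$

The sum is over forests on $\{1,\dots,l\}$. The entry $x^{\mathcal F}_{uv}(t)$ is the smallest coordinate of $t$ along the path from $u$ to $v$, and is zero if there is no path. With unit diagonal, $x^{\mathcal F}(t)$ is an average of indicator matrices of equivalence relations. Hence $x^{\mathcal F}(t)\circ Q$ is a covariance matrix. Write $\mathbb E_{\mathcal F,t}$ for the corresponding Gaussian expectation.

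Applying the formula to $h(x)=\exp(-\frac12\sum_u\lambda_u^2Q_{uu}-\sum_{u<v}x_{uv}\lambda_u\lambda_vQ_{uv})$ gives, for $f_u(y)=e^{\mathrm i\lambda_uy}$,

$$\mathbb E\prod_uf_u(G_u)=\sum_{\mathcal F}\prod_{\{u,v\}\in\mathcal F}Q_{uv}\int\mathbb E_{\mathcal F,t}\prod_uf_u^{(\deg u)}(G_u)\,dt .$$

By multilinearity this holds for trigonometric polynomials. It extends to the given $f_u$ by bounded pointwise approximation of the functions and their derivatives (cut off, periodize and take Fejér means). Each term factors over the components of $\mathcal F$, and the identity holds for every subset of the variables. By uniqueness in the moment–cumulant relation, the cumulant is the sum of the terms for which $\mathcal F$ is a tree. Each integral is at most $L^l$ in modulus. □

PROOF OF LEMMA 3.1. Brillinger's conditioning formula [6] states that

$$c_k(i_1,\dots,i_k)=\sum_\pi\operatorname{cum}\big(\operatorname{cum}(Y_{i_j},\,j\in B\mid G):\ B\in\pi\big),\tag{A.1}$$

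where $\pi$ ranges over partitions of $\{1,\dots,k\}$. By conditional independence, an inner cumulant vanishes unless all its indices equal a single $i$. In that case it is a fixed polynomial in $F_i(G_i)$.

A partition with $l$ blocks therefore involves $l$ site indices, one of which is $i_1$. Lemma A.1 bounds its term by a constant times a sum of tree products of entries of $Q$ at these indices. Raise one such product to the power $q$ and sum over the indices other than $i_1$, starting from the leaves. The result is at most $C^{l-1}$. The numbers of partitions and trees depend only on $k$, so (2.3) follows. □

Finally, we show that Theorem 2.4 is false with $q=2$. On a cubic grid, take an intercept-only model with $\beta_0=0$. Let $W$ be a random sign and, given $W$, let the $Y_i$ be independent with mean $\frac12+W/(2\sqrt N)$. All correlations equal $1/N$. With this correlation known, Assumption 2.3 holds, and Assumption 2.1 holds with $\alpha=d$ by Lemma 2.1(i).

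In (A.1), conditioned on $W$, each inner cumulant is a constant plus $O(N^{-1/2})W$. A partition with $l\ge2$ blocks thus contributes $O(N^{-l/2})$ on at most $N^{l-1}$ index tuples with $i_1$ fixed. The one-block partition contributes a single bounded term. So (2.3) holds with $q=2$ for all $k$. However, $\hat\beta$ is the logit of the sample mean, and $I_0^{1/2}\hat\beta\Rightarrow(\xi+W)/\sqrt2$, where $\xi$ is standard normal and independent of $W$. This limit is not normal.
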